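# Tracking Limits of Neural Minimizing Movements: A Nearly Sharp Trade-off Between Parameters and Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $\log^2\Lambda$, how closely the neural minimizing movement scheme (MMS) can follow the exact MMS on a model with $p\ge2$ parameters and reach at least $1/\Lambda$. The energies are least-squares energies whose targets fill a Sobolev ellipsoid of smoothness $\alpha$, centered at unit distance from the initial state. The step size is at most $\Lambda^{-2}$, and the initialization is random and independent of the target. The best uniform tracking error attainable with probability $1/2$ for each target is
$$\min\big\{p^{-\alpha},\ \Lambda^{-1}+(p\Lambda)^{-2\alpha/(2+\alpha)}\big\}.$$
In this setting the one-step criterion of Zheng, Wang and Yang cannot certify more than the linear Galerkin rate $p^{-\alpha}$. The scheme itself, on a suitable model, reaches any accuracy with two parameters when $\Lambda$ is large enough. The lower bound allows inexact inner solves. The upper bound uses exact inner solves and a purpose-built smooth parametrization rather than a standard network.

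**Keywords:** minimizing movement scheme, Gauss–Newton method, reach, metric entropy, lower bounds

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space with orthonormal basis $e_0,e_1,\dots$. We consider the regression problems
$$\min_{u\in\mathcal H}\ \mathcal F_f[u]=\tfrac12\|u-f\|^2,\qquad f\in\mathcal K_\alpha:=\Big\{e_0+\sum_{j\ge1}c_je_j:\ \sum_{j\ge1}j^{2\alpha}c_j^2\le1\Big\},$$
where $\alpha>0$. In the Fourier basis of the $d$-torus, $\mathcal K_\alpha$ is a ball of mean-one functions of Sobolev smoothness $\alpha d$.

Zheng, Wang and Yang (2026), hereafter ZWY, give conditions under which a fixed finite architecture, trained by minimizing movements with a Gauss–Newton inner solver, stays within $\delta$ of the exact dynamics in $\mathcal H$. Their conditions involve the curvature of the model and an assumed one-step precision. This paper asks how small $\delta$ can be for a given number of parameters and a given curvature.

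### 1.1 The Exact and Neural Schemes

The exact MMS with step $\tau$ iterates the proximal map $J_\tau(u)=(u+\tau f)/(1+\tau)$. Starting from $u^0=0$, it gives
$$u^n=a_nf,\qquad a_n:=1-(1+\tau)^{-n}.$$
A *model* is a differentiable map $U:\mathbb R^p\to\mathcal H$, with image $\mathcal N$. The neural MMS is
$$u^n_{\rm NN}\in\operatorname*{arg\,min}_{y\in\mathcal N}\Big\{\frac1{2\tau}\|y-u^{n-1}_{\rm NN}\|^2+\mathcal F_f[y]\Big\}.\tag{1}$$
The initial point $u^0_{\rm NN}\in\mathcal N$ has norm at most $1/2$. It may be random, but its law may not depend on $f$.

For these energies, the error propagation theorem of ZWY (Section 4) assumes that the minimizer in (1) lies within $\varepsilon<\tau\delta/(1+\tau)$ of $J_\tau(u^{n-1}_{\rm NN})$. With an accurate initial point and accurate inner solves, it concludes that $\|u^n_{\rm NN}-u^n\|\le\delta$ for all $n$.

### 1.2 Regular Models and the Optimal Tracking Error

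The scheme (1) depends only on the set $\mathcal N$, so we measure curvature without reference to a chart.

**Definition 1.** For $v=U(w)$, let $\mathbf P_v$ be the orthogonal projector onto $\operatorname{Im}\mathrm DU(w)$. The point $v$ is *$\Lambda$-regular* if
$$\|(I-\mathbf P_v)(y-v)\|\le\tfrac\Lambda2\|y-v\|^2\qquad\text{for all }y\in\mathcal N.\tag{2}$$
The model is *$\Lambda$-regular* if $U$ is a $C^2$ injective immersion, every $v\in\mathcal N$ is $\Lambda$-regular, and each set $\{w:\|U(w)-v\|\le1/\Lambda\}$, $v\in\mathcal N$, is bounded.

Inequality (2) is Federer's (1959) criterion for reach at least $1/\Lambda$. It combines the curvature bound and the output isolation used by ZWY. Their step-size conditions imply (2) with $\Lambda^2\tau=O(1)$ during the first unit of time; see the proof of Corollary 11. We therefore work with $\tau\le\Lambda^{-2}$.

**Definition 2.** Let $\delta^*(p,\Lambda,\tau)$ be the infimum of those $\delta$ for which some $\Lambda$-regular model with $p$ parameters and some initial law satisfy
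$$\mathbb P\Big\{\sup_{n\ge0}\|u^n_{\rm NN}-u^n\|\le\delta\Big\}\ge\tfrac12\qquad\text{for every }f\in\mathcal K_\alpha.$$

### 1.3 Main Results

**Theorem 3 (Optimal tracking error).** *Let $p\ge2$, $\Lambda\ge4$ and $0<\tau\le\Lambda^{-2}$, and put*
$$\Delta(p,\Lambda):=\min\big\{p^{-\alpha},\ \Lambda^{-1}+(p\Lambda)^{-2\alpha/(2+\alpha)}\big\}.$$
*There are $c,C>0$, depending only on $\alpha$, such that*
$$c\,\Delta(p,\Lambda)\le\delta^*(p,\Lambda,\tau)\le C\,\Delta(p,\Lambda)\log^2\Lambda.$$

For $\alpha<2$ there are three regimes. For $\alpha\ge2$ the second extends to all $\Lambda\ge p^\alpha$.

| Curvature | Order of $\Delta$ | Obstruction |
|---|---|---|
| $\Lambda\le p^\alpha$ | $p^{-\alpha}$ | The model is flat at the Galerkin error scale |
| $p^\alpha\le\Lambda\le p^{2\alpha/(2-\alpha)}$ | $\Lambda^{-1}$ | Trajectories cannot branch below the reach |
| $\Lambda\ge p^{2\alpha/(2-\alpha)}$ | $(p\Lambda)^{-2\alpha/(2+\alpha)}$ | Faster branching delays the energy decay |

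The theorem and its consequences are proved as follows.

- **Lower bound (Theorem 7).** Tracking to accuracy $\delta$ requires $p(1+\Lambda\sqrt\delta)\gtrsim\delta^{-1/\alpha}$. It requires $p\gtrsim\delta^{-1/\alpha}$ if $\Lambda\delta$ is small.
- **Limits of the existing theory (Proposition 10, Corollary 11).** In the setting of Theorem 3, the one-step criterion of ZWY forces $\delta\gtrsim p^{-\alpha}$. For $\tau\le\delta$ and small $\delta$, tracking under their subproblem hypotheses alone forces $p^2/\tau\gtrsim\delta^{-1-2/\alpha}$.
- **Matching construction (Theorem 13).** An explicit model attains the upper bound for all $\tau\le\Lambda^{-2}$. Its failure probability can be made arbitrarily small at logarithmic cost.

**Scope of this paper.** Theorem 7 applies to any differentiable model, including a standard network, provided (2) holds along the trajectories. The model of Theorem 13 is an abstract smooth parametrization. We bound its reach, and make no claim about the chart-dependent constant $2L/\lambda^2$ of ZWY in its global chart.

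### 1.4 Related Work

**(i) Variational schemes.** Hu et al. (2024) studied the neural MMS numerically, and ZWY analyzed it by extending the Riemannian approach of Cayci (2025). Dumont, Lacombe and Vialard (2026) prove convergence of a similar scheme as the model classes exhaust the feasible set. These works do not give lower bounds in terms of model size.

**(ii) Approximation and learning with few parameters.** Fixed-size networks can approximate to any accuracy (Shen, Yang and Zhang, 2022). Nonlinear widths limit this effect under continuity or stability requirements (DeVore, Howard and Micchelli, 1989; Cohen et al., 2022), but they do not involve training dynamics.

The closest construction is due to Yarotsky (2024). Given a distribution on a finite-dimensional target space, he builds a two-parameter model whose Euclidean gradient flow converges to the target with high probability. We borrow his idea of using one parameter as a clock and refining the target in stages. His theorem concerns the limit of training. Here the whole trajectory must match the exact one, on an infinite-dimensional class and with nearly optimal curvature. Abbe and Sandon (2020) also use gradient training to emulate an algorithm.

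**(iii) Projected dynamics and entropy.** Curvature times the normal residual is known to control error growth in projected dynamics (Lubich, 2005; Feppon and Lermusiaux, 2018). Bounding entropy by dimension times expansion rate is classical (Bowen, 1971). Our lower bound combines these ideas with an energy estimate, which produces the factor $\sqrt\delta$. Krinitsin et al. (2026) observe numerically that projected quantum dynamics can lose a trajectory that the network can represent.

### 1.5 Notations and Organization of This Paper

We write $\|\cdot\|$ for Hilbert and operator norms and $|\cdot|$ for Euclidean norms. Constants $c,C$ and those in $O(\cdot)$ depend at most on $\alpha$. Section 2 treats a single step, and Section 3 proves the lower bounds. Sections 4 and 5 construct and analyze the matching model. Three computations are deferred to Appendix A.

## 2 Geometry of a Single Step

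Up to a constant, the objective in (1) equals $\frac{1+\tau}{2\tau}\|y-J_\tau(u)\|^2$, where $u$ is the previous iterate. Each step is thus a nearest-point projection.

**Lemma 4 (Normal residual).** *Let $v$ minimize (1) with previous iterate $u\in\mathcal N$, and put $\zeta:=f-v-(v-u)/\tau$. Then*
$$\mathbf P_v\zeta=0,\qquad\|\zeta\|\le\|f-u\|,\qquad\|v-u\|\le\tfrac{2\tau}{1+\tau}\|f-u\|,\qquad\|f-v\|\le\|f-u\|.$$
*If $(f',u',v',\zeta')$ is a second such step and $v,v'$ are $\Lambda$-regular, then*
$$\Big(1-\tfrac{\Lambda\tau}2(\|\zeta\|+\|\zeta'\|)\Big)\|v-v'\|\le\|u-u'\|+\tau\|f-f'\|.\tag{3}$$

**Proof.** We have $\zeta=\frac{1+\tau}\tau(J_\tau(u)-v)$. Stationarity gives $\mathbf P_v\zeta=0$, and comparison with the competitor $u$ gives the three bounds. Next,
$$(1+\tau)(v-v')=u-u'+\tau(f-f')-\tau(\zeta-\zeta').$$
Take the inner product with $v-v'$. By (2), $|\langle\zeta,v-v'\rangle|\le\frac\Lambda2\|\zeta\|\|v-v'\|^2$, and likewise for $\zeta'$. This gives (3). ∎

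**Lemma 5 (Gauss–Newton solves each step).** *Let the model be $\Lambda$-regular, with $\Lambda\tau\le1/4$ and $\|f-u\|\le2$. Then (1) has a unique minimizer $v$. The Gauss–Newton flow $\dot h=(1+1/\tau)\mathbf P_h(J_\tau(u)-h)$, $h_0=u$, satisfies*
$$\|h_t-v\|\le e^{-(1+1/\tau)t/2}\|u-v\|.$$

**Proof.** Put $y=J_\tau(u)$ and $d=\|u-y\|\le1/(2\Lambda)$. The set $\{h\in\mathcal N:\|h-y\|\le d\}$ has compact preimage and is invariant under the flow. Hence a minimizer $v$ exists and the flow is global. For $h$ in this set, (2) at $v$ and at $h$ gives
$$\|h-y\|^2\ge\|v-y\|^2+(1-\Lambda d)\|h-v\|^2,\qquad\langle\mathbf P_h(y-h),h-v\rangle\le-(1-\Lambda d)\|h-v\|^2.$$
The first inequality gives uniqueness and the second gives the rate. ∎

Since $\|f\|\le\sqrt2$, Lemma 5 applies to every step in the setting of Theorem 3.

## 3 Lower Bounds on the Tracking Error

There are exponentially many well-separated targets, and their trajectories must separate from a common starting point. By (3), rapid separation needs a large normal residual. We show that accurate tracking keeps this residual small in mean square.

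Let $\tau\le1$, and let $n_*$ be the power of two with $1\le n_*\tau<2$. Then $1/2\le a_{n_*}\le1-e^{-2}$.

**Definition 6.** A *$\delta$-run* for $f$ consists of points $\tilde u^n,v^n\in\mathcal N$, $0\le n\le n_*$, such that $v^0=\tilde u^0$ is the initial point, $v^n$ minimizes (1) with previous iterate $\tilde u^{n-1}$, and
$$\|\tilde u^n-v^n\|\le\tau\delta,\qquad\|\tilde u^n-a_nf\|\le\delta.$$
The run is *$\Lambda$-regular* if $v^1,\dots,v^{n_*}$ are $\Lambda$-regular points.

The inner tolerance $\tau\delta$ includes the one allowed by ZWY. Fix $c_0:=1/(4\cdot132^2)$ and $c_1:=c_0/130$.

**Theorem 7 (Parameters, curvature and accuracy).** *Let $0<\delta\le1/64$ and $N=\lfloor(64\delta)^{-1/\alpha}\rfloor$. Suppose that, under a fixed initial law, each $f\in\mathcal K_\alpha$ has a $\Lambda$-regular $\delta$-run with probability at least $1/2$.*

*(a) If $\Lambda\delta\le c_0$, then $N\le Cp$.*

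*(b) If $\Lambda\tau\le c_1/3$, then $N\le Cp\,(1+\Lambda\sqrt\delta+\Lambda^2\tau)$.*

### 3.1 Energy and Covering Estimates

**Lemma 8 (Residual budget).** *The normal residuals of a $\Lambda$-regular $\delta$-run with $\delta\le1/64$ satisfy*
$$\tau\sum_{n=1}^{n_*}\|\zeta^n\|^2\le C(\delta+\Lambda^2\tau^2).$$

**Proof.** Put $r^n=f-v^n$, $h^n=(v^n-v^{n-1})/\tau$ and $\xi^n=(\tilde u^{n-1}-v^{n-1})/\tau$. Then $h^n=r^n-\zeta^n+\xi^n$, with $\|r^n\|,\|\zeta^n\|\le2$ and $\|\xi^n\|\le\delta$. By (2) at $v^n$,
$$|\langle h^n,\zeta^n\rangle|\le\tfrac{25}2\Lambda\tau\|\zeta^n\|\le\tfrac14\|\zeta^n\|^2+C\Lambda^2\tau^2.$$
Therefore $\langle r^n,\zeta^n-\xi^n\rangle\ge\frac34\|\zeta^n\|^2-C(\delta+\Lambda^2\tau^2)$. Squaring the identity $r^{n-1}=(1+\tau)r^n-\tau(\zeta^n-\xi^n)$ gives
$$\tau\|\zeta^n\|^2\le(1+\tau)^2\|r^n\|^2-\|r^{n-1}\|^2+C\tau(\delta+\Lambda^2\tau^2).$$
Multiply by $(1+\tau)^{2(n-1)}\in[1,e^4]$ and sum. The first two terms on the right telescope to $\|(1+\tau)^{n_*}r^{n_*}\|^2-\|r^0\|^2$. Both vectors equal $f+O(\delta)$ by tracking, so the difference is $O(\delta)$. ∎

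**Lemma 9 (Covering below the reach).** *If $\Lambda r\le c_0$, a set of $\Lambda$-regular points of diameter at most $132r$ splits into at most $1057^p$ sets of diameter at most $r$.*

**Proof.** Fix a point $v$ of the set. By (2), the normal components of the differences $y-v$ have norm at most $r/8$. The tangential components lie in a ball of radius $132r$ and dimension at most $p$. This ball is covered by $1057^p$ balls of radius $r/4$. ∎

### 3.2 Counting Trajectories

**Proof of Theorem 7.** *Step 1: a common initial point.* The class $\mathcal K_\alpha$ contains the ball of radius $64\delta$ about $e_0$ in $e_0+\operatorname{span}(e_1,\dots,e_N)$. A maximal $16\delta$-separated subset of this ball has at least $4^N$ elements. By averaging, some initial point admits $\Lambda$-regular $\delta$-runs for a subfamily $\mathcal P$ of at least $2^N$ of them. For distinct $f,g\in\mathcal P$,
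$$4\delta\le\|v_f^{n_*}-v_g^{n_*}\|\le132\delta.\tag{4}$$
If $\Lambda\delta\le c_0$, Lemma 9 with $r=\delta$ gives $2^N\le1057^p$. This proves (a). For (b) we may now assume $r:=c_0/\Lambda<\delta$.

*Step 2: a common partition of time.* For a given run put $\omega_n=\|\zeta^n\|+\delta\le3$. Lemma 8 gives $\tau\sum\omega_n^2\le E:=C(\delta+\Lambda^2\tau^2)$.

Call a dyadic subinterval $I$ of $\{1,\dots,n_*\}$ *heavy* if $\Lambda\tau\sum_{n\in I}\omega_n>c_1$, and *light* otherwise. Singletons are light. By Cauchy–Schwarz, the number of heavy intervals of length $2^j$ is at most
$$\min\{n_*2^{-j},\ c_1^{-2}\Lambda^2\tau E\,2^j\}.$$
Summing over $j$, there are at most $M:=C\Lambda\sqrt E$ heavy intervals.

The heavy intervals form a rooted binary tree, possibly empty. At most $4^{M+1}$ such trees have at most $M$ nodes. We pass to a subfamily of at least $4^{-M-1}2^N$ targets with the same tree. Their maximal light intervals form one partition of time into at most $M+1$ pieces.

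*Step 3: branching on a light interval.* Let $d^n=\|v^n_f-v^n_g\|$ for two targets of this subfamily. The right side of (3) is at most $d^{n-1}+130\tau\delta$. On a light interval $I=\{i+1,\dots,j\}$ we have $\Lambda\tau\delta|I|\le c_1$, and so
$$d^j\le(1-c_1)^{-1}\big(d^i+130\tau\delta|I|\big)\le2(d^i+r).$$
Thus a group of runs of diameter at most $r$ at time $i$ has diameter at most $4r$ at time $j$. By Lemma 9 it splits into at most $1057^p$ groups of diameter at most $r$.

Initially there is one group. By (4), the final groups are singletons. Hence $2^N\le4^{M+1}1057^{p(M+1)}$, which is (b). ∎

**Proof of the lower bound in Theorem 3.** Let $\delta$ be admissible in Definition 2. Since $\Delta\le1$, we may assume that $\delta$ is small. If $\Lambda\delta\le c_0$, part (a) gives $\delta\ge cp^{-\alpha}$.

Otherwise $\delta>c_0/\Lambda$, and $\Lambda\tau\le1/\Lambda<\delta/c_0\le c_1/3$. Part (b) gives $\delta^{-1/\alpha}\le Cp(1+\Lambda\sqrt\delta)$. So either $\delta\ge cp^{-\alpha}$, or $\delta$ is at least a constant multiple of both $\Lambda^{-1}$ and $(p\Lambda)^{-2\alpha/(2+\alpha)}$. ∎

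### 3.3 Consequences for the Error Propagation Theory

The first consequence is that one-step precision, even at the first step alone, rules out any improvement in rate over a linear trial space.

**Proposition 10.** *Let the model be $\Lambda$-regular, with $\Lambda\ge4$ and $\tau\le\Lambda^{-2}$. Suppose each $f\in\mathcal K_\alpha$ has, with probability at least $1/2$, a $\delta$-run with $\|v^1-J_\tau(v^0)\|\le\tau\delta/(1+\tau)$. Then $\delta\ge cp^{-\alpha}$.*

**Proof.** We may assume that $\delta$ is small and, by Theorem 7(a), that $\Lambda\delta>c_0$. Since $J_\tau(v^0)-v^0=\frac\tau{1+\tau}(f-v^0)$, Lemma 4 and (2) give
$$\|(I-\mathbf P_{v^0})(f-v^0)\|\le\delta+8\Lambda\tau\le\delta':=(1+8/c_0)\delta.$$
Repeat the packing and averaging of Step 1 with $\delta'$ in place of $\delta$, so that $N=\lfloor(64\delta')^{-1/\alpha}\rfloor$. We obtain $2^N$ targets with mutual distances in $[16\delta',128\delta']$, all within $\delta'$ of one $p$-dimensional affine space. Projecting and comparing volumes gives $2^N\le20^p$. ∎

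Next we drop one-step precision and keep only the hypotheses that ZWY use to solve each subproblem. Let $\mathrm DU$ be $L$-Lipschitz. At an iterate $\tilde u=U(w)$, their hypotheses (H1)–(H3) imply, for some $\lambda>0$,
$$\sigma_{\min}(\mathrm DU(w))\ge2\lambda,\qquad\tau\|f-\tilde u\|^2<\varrho^2,\qquad\frac{4L}{\lambda^2}\sqrt{\frac\tau{1+\tau}}\,\|f-\tilde u\|\le1.\tag{5}$$
Here $\varrho$ is the distance from $\tilde u$ to the image of the complement of a ball about $w$ of radius at most $\lambda/L$.

**Corollary 11 (Cost of tracking).** *Let $\tau\le\delta\le c$, with $c$ small enough. Suppose each $f\in\mathcal K_\alpha$ has, with probability at least $1/2$, a $\delta$-run whose iterates $\tilde u^n$ satisfy (5). Then*
$$p^2/\tau\ge c\,\delta^{-1-2/\alpha}.$$

The left side is the size of the Gram matrix times the number of steps per unit time. The right side is the same product for a Galerkin space of dimension $\delta^{-1/\alpha}$ with $\tau=\delta$.

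**Proof.** Along the run, $\|f-\tilde u\|\ge e^{-2}-\delta\ge1/10$. So (5) gives $\max\{L/\lambda^2,4/\varrho\}\le\Lambda:=40/\sqrt\tau$. The next minimizer $v$ satisfies $\|v-\tilde u\|\le2\sqrt\tau\varrho\le\varrho/2$.

Let $y\in\mathcal N$. If $\|y-v\|\ge\varrho/2$, then (2) is immediate. Otherwise the parameters of $y$ and $v$ lie in the ball defining $\varrho$. On this ball $\|U(w_1)-U(w_2)\|\ge\lambda|w_1-w_2|$, so Taylor's formula bounds the left side of (2) by $\frac L{2\lambda^2}\|y-v\|^2$.

The run is therefore $\Lambda$-regular, and Theorem 7(b) gives $\delta^{-1/\alpha}\le Cp\sqrt{\delta/\tau}$. ∎

**Remark 12 (Randomness is necessary).** In the setting of Theorem 3, fix the initial point. The parameter at time $n_*$ is then a continuous function of $f$, by (3) and Definition 1. The class $\mathcal K_\alpha$ contains a $p$-sphere of radius $(p+1)^{-\alpha}$. By the Borsuk–Ulam theorem, two antipodal targets give the same parameter, so $\delta\ge\frac12(p+1)^{-\alpha}$. This is the argument of DeVore, Howard and Micchelli (1989), applied to training by Yarotsky (2024).

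## 4 A Model That Attains the Bound

**Theorem 13.** *Let $p\ge2$, $\Lambda\ge4$ and $0<\eta\le1/2$. There are a $C^\infty$ $\Lambda$-regular model and a finitely supported initial law such that, for each $0<\tau\le\Lambda^{-2}$ and each $f\in\mathcal K_\alpha$,*
$$\mathbb P\Big\{\sup_{n\ge0}\|u^n_{\rm NN}-u^n\|\le C\Delta(p,\Lambda)\log^2(\Lambda/\eta)\Big\}\ge1-\eta.$$

The parameters are a clock $s\in\mathbb R$ and a register $x\in\mathbb R^q$, where $q=p-1$. As the clock advances, the scheme passes through a sequence of rounds. In each round the energy gradient writes $q$ coefficients of $f$ into the register. The model then magnifies the register and rounds it, which frees lower digits for the next round. Finally it uses the stored coefficients to turn toward $f$.

### 4.1 Scales and Schedule

Put
$$\rho:=C_0/\Lambda,\qquad\delta:=A\log^2(\Lambda/\eta)\big(\Lambda^{-1}+(p\Lambda)^{-2\alpha/(2+\alpha)}\big).$$
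Here $C_0\ge1$ is the absolute constant of Lemma 15. We then take $A=A(\alpha)$ large and a threshold $\delta_0=\delta_0(\alpha)$ small.

The linear model on $\operatorname{span}(e_0,\dots,e_{p-1})$, started at $0$, has error at most $p^{-\alpha}$. It proves the theorem unless $\delta<\min\{\delta_0,p^{-\alpha}\}$. We assume this inequality and prove an error bound $C\delta$. In particular, $\Lambda$ is large and $\tau\le\rho^2\le\rho\le\delta$.

Block $k$ consists of the vectors $e_j$ with $(k-1)q<j\le kq$. Let $f_k\in\mathbb R^q$ be the coefficients of $f$ in this block, and let $[v]_k$ denote $v\in\mathbb R^q$ placed in it. Define
$$\sigma_k:=(1+(k-1)q)^{-\alpha},\qquad K:=\#\{k\ge1:\sigma_k>\delta\},\qquad s_0:=0,\qquad s_k:=\frac\delta{2\sigma_k}.$$
Then $s_K<1/2$ and $Kq\le2\delta^{-1/\alpha}$. The part of $f$ beyond block $K$ has norm at most $\delta$, and
$$\sum_{k\le K}|f_k|^2\le1,\qquad\sum_{k\le K}s_k^2|f_k|^2\le\delta^2,\qquad\sum_{k\le K}s_k|f_k|^2\le\delta.\tag{6}$$
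Set
$$\Gamma:=\Lambda Kq/\eta,\qquad J:=\lceil30\log\Gamma\rceil,\qquad B:=(3/2)^J,\qquad\epsilon:=B^{-1/4}\le\Gamma^{-3}.$$

Round $k$ is the clock interval $[s_{k-1},s_k]$. Divide it into $3J+2$ cells of equal length $h_k$. In order, these are one *write cell*, $3J$ *transfer cells* and one *release cell*.

**Lemma 14 (Schedule).** *If $A$ is large enough, then $h_k\ge\rho$ for all $k\le K$, and $\sum_{k\le K}J\rho^2/h_k\le\delta$.*

The proof is in Appendix A.1. In particular, there are at most $1/\rho$ cells in total.

### 4.2 Charts and Cutoffs

The functions
$$\operatorname{sn}(z):=\frac{\sin2\pi z}{2\pi},\qquad R(z):=z-\tfrac12\operatorname{sn}(z)$$
act coordinatewise on $\mathbb R^q$. The map $R$ is an increasing diffeomorphism in each coordinate. It commutes with integer translations and moves points toward $\mathbb Z^q$.

Number all transfer cells by $m=1,\dots,3JK$, and put $m_k:=3J(k-1)$. For the first $J$ transfer cells of each round let $T_m(z)=\frac32z$. For the other $2J$ let $T_m=R$. Define charts of the register by
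$$Z_0:=\mathrm{id},\qquad Z_m:=T_m\circ Z_{m-1},\qquad X_m:=(2/3)^{\#_m}Z_m,$$
where $\#_m$ counts the dilations among $T_1,\dots,T_m$. Thus $Z_{m_k}=B^{k-1}X_{m_k}$. A dilation does not change $X_m$, and a rounding with $m>m_k$ has $\#_m\ge kJ$. Hence
$$B^{k-1}|X_mx-X_{m-1}x|\le\sqrt q\,\epsilon^4\qquad(m>m_k).\tag{7}$$

Fix a smooth nondecreasing function $\theta$ equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. A cell $[c,c+h_k]$ has local coordinate $t(s)=(s-c)/h_k$, and its *core* is its middle third. The three kinds of cells define three families of cutoffs.

- For transfer cell $m$, let $\theta_m(s)=\theta(t(s))$. With $\theta_0\equiv1$ and $\theta_{3JK+1}\equiv0$, put $\chi_m:=\sin(\frac\pi2\theta_m)\cos(\frac\pi2\theta_{m+1})$ for $0\le m\le3JK$. Then $\sum_m\chi_m^2=1$.
- For the write cell of round $k$, put $b_k(s):=\rho^2(1-s)\theta'(t(s))/h_k$.
- For the release cell of round $k$, put $\beta_k(s):=\int_0^s\theta(t(s'))\,(1-\theta(s'-3))\,ds'$.

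The last definition gives $0\le\beta_k\le4$ and
$$0\le s-\beta_k(s)\le s_k\qquad(0\le s\le3).\tag{8}$$

### 4.3 The Parametrization and Its Reach

Let $\psi(z)=e^{-|z|^2/2}(z^\gamma/\sqrt{\gamma!})_{\gamma\in\mathbb N_0^q}$ be the Gaussian feature map. It satisfies
$$\langle\psi(z),\psi(z')\rangle=e^{-|z-z'|^2/2},\qquad\|\mathrm D\psi[v]\|=|v|,\qquad\|\mathrm D^2\psi[v,v]\|=\sqrt3\,|v|^2.$$
Take copies $\psi_m$ with values in mutually orthogonal subspaces of $\overline{\operatorname{span}}\{e_j:j>N'\}$. The integer $N'\ge Kq$ is chosen at the end, and no constant depends on it.

Let $S(v)=(1-\theta(|v|-3))v$ on $\mathbb R^q$. The decoder of block $k$ is
$$g_k(s,x):=\sum_m\chi_m(s)^2\,S\big(\epsilon^{-1}\operatorname{sn}(B^{k-1}X_mx)\big).$$
The model is $U(s,x):=se_0+\Psi(s,x)+V(s,x)$, where
$$\Psi:=\rho\sum_m\chi_m(s)\psi_m(Z_mx),\qquad V:=\sum_{k\le K}\big[\epsilon\,b_k(s)\operatorname{sn}(Z_{m_k}x)+\beta_k(s)g_k(s,x)\big]_k.\tag{9}$$
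Note that $\|\Psi\|\equiv\rho$. We start from $s^0=0$, with $x^0$ uniform on $\{0,\dots,2^{JK}-1\}^q$. The initial point has norm $\rho$.

The *active index* at $\bar s$ is the least $m$ with $\chi_m(\bar s)^2\ge1/2$. The *slab* at $\bar s$ is $\{|s-\bar s|<\rho/3\}\times\mathbb R^q$. On it we use the coordinate $z=Z_mx$.

**Lemma 15 (Regularity).** *The following hold with absolute constants.*

*(a) On each slab, $\|\mathrm D^2U\|\le C/\rho$ in the coordinates $(s,\rho z)$. If $\beta_k\not\equiv0$ there, then $\|\mathrm D_zg_k\|\le C\epsilon^3$ and $|\partial_sg_k|\le C\sqrt q\,\epsilon^3/\rho$.*

*(b) If $\|U(w')-U(w)\|\le c\rho$, then $w'$ lies in the slab at $s$, and*
$$|s'-s|+\rho|z'-z|\le C\|U(w')-U(w)\|.$$

*(c) For a suitable $C_0$, the model is $\Lambda$-regular.*

The proof is in Appendix A.2.

## 5 Error Propagation on the Constructed Model

We first describe the motion of the register and the clock in one step. We then show that rounding succeeds with high probability and that the stored coefficients are accurate. The error bound follows by adding up the delays of the clock.

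Until the last step of the proof, the target is truncated: $f=e_0+\sum_{k\le K}[f_k]_k$. Let $w^n=(s^n,x^n)$ be the iterates, and consider times $n\tau\le T:=2\log(1/\delta)+2\le\Gamma$. Lemma 4 gives $\|f-U(w^n)\|\le2$, so $s^n\le3$. It also gives $\|U(w^n)-U(w^{n-1})\|\le4\tau$.

### 5.1 One-Step Estimates

Define the *delay density* $\omega(s)$ to be $\rho^2/h_k^2$ on the transfer cells of round $k$, $|f_k|^2$ on its release cell, and zero elsewhere. Write $b=\sum_kb_k$.

**Lemma 16.** *Let $w=(s,x)$ and $w'=(s',x')$ be consecutive iterates, and use the coordinate $z$ of the slab at $s$.*

*(a) $|z'-z|\le C\tau\big(\epsilon\rho^{-2}b(s')+\Gamma^2\epsilon^3\big)$.*

*(b) If $b_k(s')\ne0$ and every coordinate of $z'$ is within $O(\epsilon)$ of an integer, then*
$$z'-z=\tau\epsilon\rho^{-2}b_k(s')f_k+O(\tau\Gamma\epsilon^2).$$

*(c) Suppose $\sum_{k:\beta_k(s')\ne0}|g_k(w')-f_k|^2\le\Theta^2$, with $\Theta$ below a small absolute constant. Then*
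$$s'-s=\tau\big(1-s'+O(\delta+\Theta+\omega(s'))\big).$$
*If also $s'\le3/4$, then $s'-s\ge c\tau$.*

The proof is in Appendix A.3.

### 5.2 Rounding and Storage

Rounding can fail only near the half-integers. The next lemma shows that the random digits of $x^0$ make this unlikely in every round. The same property of multiplication by $3/2$ underlies the analysis of Collatz parities by Terras (1976).

Let $\tilde s_k$ be the right endpoint of transfer cell $m_k+J$. Let $\mathcal E_k$ be the event that the clock reaches $[\tilde s_k,\infty)$ and that, at the first such step $n$, some coordinate of $Z_{m_k+J}x^n$ is within $\epsilon$ of $\frac12+\mathbb Z$.

**Lemma 17.** $\mathbb P\big(\bigcup_{k\le K}\mathcal E_k\big)\le\eta$.

**Proof.** Let $v\in2^{J(k-1)}\mathbb Z^q$, so that $B^jv\in\mathbb Z^q$ for $0\le j\le k-1$. Since $R$ commutes with integer translations, induction gives
$$Z_m(x+v)=Z_mx+(3/2)^{\#_m}v\qquad(m\le m_k+J).$$
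On the region $s<\tilde s_k+\rho/3$, only these charts occur, together with $b_j$ for $j\le k$ and $\beta_j$ for $j<k$. So $V(s,x+v)=V(s,x)$ there. The Gaussian kernel is translation invariant. Hence $U(s,x+v)=O_vU(s,x)$ on this region, for an orthogonal map $O_v$ that fixes $f$.

Minimizers are unique, and one step changes $s$ by at most $4\tau<\rho/3$. The runs from $x^0$ and $x^0+v$ are therefore translates up to and including the step in the definition of $\mathcal E_k$.

Write $x^0$ in base $2^J$, and condition on all digits except the vector $\xi$ that multiplies $2^{J(k-1)}$. If the step in question occurs, then $Z_{m_k+J}x^n$ equals a fixed vector plus $3^{Jk}2^{-J}\xi$. Modulo one, each coordinate is uniform on a coset of $2^{-J}\mathbb Z$. Thus $\mathbb P(\mathcal E_k)\le q(2\epsilon+2^{-J})\le3q\epsilon$. Finally, $3Kq\epsilon\le\eta$. ∎

**Lemma 18 (Stored coefficients).** *Outside $\bigcup_k\mathcal E_k$, every $n\le T/\tau$ satisfies*
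$$\sum_{k:\beta_k(s^n)\ne0}|g_k(w^n)-f_k|^2\le C\delta^2.$$

**Proof.** For a large absolute constant $C_1$, define $\Theta_0=0$ and
$$\vartheta_k:=C_1\big((\delta+\Theta_{k-1})|f_k|+\Gamma\epsilon\big),\qquad\Theta_k^2:=\Theta_{k-1}^2+\vartheta_k^2.$$
Then
$$\delta^2+\Theta_k^2\le(1+4C_1^2|f_k|^2)(\delta^2+\Theta_{k-1}^2)+2C_1^2\Gamma^2\epsilon^2.$$
By (6) and $K\Gamma^2\epsilon^2\le\delta^2$, we get $\Theta_K\le C\delta$. We choose $\delta_0$ after $C_1$, so that $\Theta_K$ is small enough for Lemma 16(c). The constants in Steps 1–3 below do not depend on $C_1$.

We prove by induction on $n$ that $|g_k(w^n)-f_k|\le\vartheta_k$ whenever $\beta_k(s^n)\ne0$. Assume this for all earlier steps. By Lemma 16(c), those steps advance the clock by at least $c\tau$ until it exceeds $3/4$, and it then stays above $3/4$. A cell of round $k$ is thus crossed in at most $Ch_k/\tau$ steps. Fix $k$ with $\beta_k(s^n)\ne0$. Its write cell was crossed before step $n$.

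*Step 1: the register is near the lattice before writing.* We claim that, on entry to write cell $k$, each coordinate of $Z_{m_k}x$ is within $\epsilon^2$ of an integer. This is clear for $k=1$.

For $k>1$, follow one coordinate through the $2J$ rounding cells of round $k-1$. Let $d_i$ be its distance to $\mathbb Z$, in the active chart, after $i$ of these cells. By Lemma 16(a), the drift within a cell is at most $C\Gamma^2\epsilon^3\le\epsilon^2/100$. Since $\sin2\pi d\ge4\min\{d,\frac12-d\}$ on $[0,\frac12]$,
$$d_{i+1}\le d_i-\tfrac1\pi\min\{d_i,\tfrac12-d_i\}+\epsilon^2/100.$$
Outside $\mathcal E_{k-1}$ we have $\frac12-d_0\ge\epsilon$. While $d_i\ge\frac14$, the gap $\frac12-d_i$ grows by a factor of at least $5/4$. As $(5/4)^J\epsilon>1$, this phase lasts at most $J$ cells.

Afterwards $d_{i+1}\le0.69\,d_i+\epsilon^2/100$. Since $0.69^J\le\epsilon^2$, we obtain $d_{2J}\le\epsilon^2/2$. The release cell adds at most $\epsilon^2/100$, which proves the claim. Call the nearby lattice point $\mathbf n_k$.

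*Step 2: writing.* In the write cell, $\rho^{-2}b_k\le C/h_k$. By Lemma 16(a), each coordinate of $z$ stays within $O(\epsilon)$ of $\mathbf n_k$, so part (b) applies. In this cell $\omega=0$, $1-s\ge1/2$, and only blocks $j<k$ have been released. Part (c) therefore gives
$$\sum_i\tau\rho^{-2}b_k(s^i)=\big(1+O(\delta+\Theta_{k-1})\big)\sum_i\frac{s^i-s^{i-1}}{h_k}\theta'(t(s^i))=1+O(\delta+\Theta_{k-1}).$$
Here the Riemann sum has error $O(\tau/h_k)=O(\delta)$. On leaving the cell,
$$B^{k-1}X_{m_k}x=\mathbf n_k+\epsilon f_k+O\big(\epsilon(\delta+\Theta_{k-1})|f_k|+\Gamma\epsilon^2\big).\tag{10}$$

*Step 3: the stored value persists.* Follow $B^{k-1}X_mx$, with $m$ the active index, up to step $n$. This vector is $Z_mx$ times a factor that is at most $1$, and at most $\epsilon^4$ in later write cells. By Lemma 16(a), the motion of $x$ changes it by at most $CT\Gamma^2\epsilon^3\le C\epsilon^2$ in total. There are $O(1/\rho)$ changes of chart, and by (7) they contribute $O(\Gamma\epsilon^4)$.

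Hence $B^{k-1}X_mx^n$ has the form of the right side of (10) for every $m$ with $\chi_m(s^n)\ne0$. For $|v|\le2$ we have $\epsilon^{-1}\operatorname{sn}(\mathbf n_k+\epsilon v)=v+O(\epsilon^2)$, and $S$ fixes this vector. Thus $|g_k(w^n)-f_k|\le\vartheta_k$ when $C_1$ is large enough. ∎

### 5.3 Accumulated Error

**Proof of Theorem 13.** We work outside $\bigcup_k\mathcal E_k$. The exact coefficients satisfy $a_n-a_{n-1}=\tau(1-a_n)$. By Lemmas 16(c) and 18,
$$(1+\tau)|s^n-a_n|\le|s^{n-1}-a_{n-1}|+C\tau\big(\delta+\omega(s^n)\big).$$
Each cell of round $k$ takes at most $Ch_k/\tau$ steps, and $h_k\le s_k$. Lemma 14 and (6) give
$$|s^n-a_n|\le C\delta+C\sum_{k\le K}\Big(\frac{J\rho^2}{h_k}+h_k|f_k|^2\Big)\le C\delta.$$
By (9) and Lemma 18,
$$U(w^n)-a_nf=(s^n-a_n)f+\sum_{k\le K}(\beta_k(s^n)-s^n)[f_k]_k+O(\delta).$$
The sum has norm at most $\delta$ by (6) and (8). So the error is $O(\delta)$ for $n\tau\le T$.

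Now let $f\in\mathcal K_\alpha$ be arbitrary. Its coefficients with $Kq<j\le N'$ are orthogonal to the model and do not affect the scheme. Those with $j>N'$ have total norm at most $N'^{-\alpha}$. By (3), for $n\tau\le T$ the runs for $f$ and for its truncation differ by at most $Te^{4\Lambda T}N'^{-\alpha}$. Choose $N'$ so that this is at most $\delta$. The two exact trajectories also differ by at most $\delta$.

Finally, some $n\le T/\tau$ has $1-a_n\le\delta$. At that step both schemes are within $C\delta$ of $f$. Their distances to $f$ never increase, so the bound holds at all later steps. ∎

Taking $\eta=1/2$ completes the proof of Theorem 3.

**Remark 19 (The third regime is dynamical).** The exact trajectories lie in a compact set. Let $\gamma$ be a smooth curve through a $\delta$-net of this set, with finite-dimensional span, slowed down so that $\|\gamma''\|\le\delta$. Take $\psi$ with $q=1$, orthogonal to that span. The argument for Lemma 15(b)–(c) shows that $x\mapsto\gamma(x)+\delta\psi(x)$ is $O(1/\delta)$-regular. One parameter thus *represents* every exact iterate to accuracy $O(1/\Lambda)$. The larger error in the third regime is the cost of finding the representation.

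## 6 Conclusions

For least-squares energies on $\mathcal K_\alpha$ and steps $\tau\le\Lambda^{-2}$, the optimal tracking error of the randomly initialized neural MMS is $\Delta(p,\Lambda)$, up to a factor $\log^2\Lambda$. Curvature does not improve the linear rate until the reach falls to the error scale. Past that point it reduces the required number of parameters by a factor of about $\Lambda\sqrt\delta$, down to two. Estimates based on uniform one-step precision cannot detect this gain.

We have not determined whether the logarithmic factor is necessary. It also remains open whether a standard architecture can realize any part of the gain, and whether the construction extends to non-quadratic energies.

## Appendix A. Deferred Proofs

### A.1 Proof of Lemma 14

Put $\ell_k=s_k-s_{k-1}$, so $\ell_1=\delta/2$. For $k\ge2$ we have $s_{k-1}/s_k\le(1-1/k)^\alpha$, whence $\ell_k\ge cs_k/k\ge c\delta q^\alpha k^{\alpha-1}$. Using $K\le2\delta^{-1/\alpha}/q$ and $\delta\ge1/\Lambda$, we get
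$$\min_k\ell_k\ge c\min\{\delta,q\delta^{1/\alpha}\},\qquad\sum_k\ell_k^{-1}\le C\big(\delta^{-1}\log\Lambda+q^{-2}\delta^{-2/\alpha}\big).$$
The definition of $\delta$ gives
$$\Lambda\delta\ge A\log^2(\Lambda/\eta),\qquad p\Lambda\delta^{1/\alpha+1/2}\ge\sqrt A\log(\Lambda/\eta).$$
Since $J\le C\log(\Lambda/\eta)$, it follows that
$$J\rho\le CA^{-1/2}\min\{\delta/\log\Lambda,\ q\delta^{1/\alpha+1/2}\}.$$
Both claims now follow from $h_k=\ell_k/(3J+2)$ when $A$ is large. ∎

### A.2 Proof of Lemma 15

**(a)** Distinct cores are at least $2\rho/3$ apart, so a slab meets at most one. At most two consecutive functions $\chi_i$ are nonzero on it. The transition between their charts acts coordinatewise, with first derivative in $[\frac12,2]$ and bounded second derivative. Its first two derivatives therefore have operator norms bounded independently of $q$. Since $|\chi_i^{(j)}|\le C\rho^{-j}$ for $j\le2$, we obtain $\|\mathrm D^2\Psi\|\le C/\rho$ in the coordinates $(s,\rho z)$.

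If the slab meets the write core of round $k$, the active index is $m_k$. The bounds $|b_k^{(j)}|\le C\rho^{1-j}$ and $\epsilon\sqrt q\le1$ give the same estimate for the write term.

If $\beta_k\not\equiv0$ on the slab, all charts present have index $i\ge m_{k+1}$. Then $B^{k-1}X_i$ is $Z_i$ times a factor at most $\epsilon^4$. Each function $S(\epsilon^{-1}\operatorname{sn}(B^{k-1}X_ix))$ has first and second $z$-derivatives of size $O(\epsilon^3)$. By (7), the two such functions present differ by $O(\sqrt q\,\epsilon^3)$.

As $\sum_i\chi_i^2=1$, the stated bounds on $g_k$ follow. Moreover, all its first and second derivatives in $(s,\rho z)$ are $O(\sqrt q\,\epsilon^3\rho^{-2})$. Summed over $k$, these are $O(\Gamma^2\epsilon^3)$.

It remains to bound $\sum_k\beta_k''[g_k]_k$, where $|g_k|\le4$. In a release core only one term is nonzero, and it is $O(1/\rho)$. On $[3,4]$ the sum is $O(K)=O(1/\rho)$. Elsewhere it vanishes.

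**(b)** Let $D=\|U(w')-U(w)\|$. The $e_0$ component gives $|s'-s|\le D$. The feature component with active index $m$ gives
$$\rho\,\chi_m(s)\|\psi(z')-\psi(z)\|\le D+\rho|\chi_m(s')-\chi_m(s)|\le CD.$$
Now use $\|\psi(z')-\psi(z)\|^2=2(1-e^{-|z'-z|^2/2})$ and $D\le c\rho$.

**(c)** By (b), $U$ is an injective immersion, and balls of radius $c\rho$ about points of $\mathcal N$ have bounded preimages. If $D\le c\rho$, then (a), (b) and Taylor's formula bound the normal component of $U(w')-U(w)$ by $CD^2/\rho$. If $D>c\rho$, that component is at most $D\le D^2/(c\rho)$. Thus (2) holds with $\Lambda=C_0/\rho$ for a large absolute $C_0$. ∎

### A.3 Proof of Lemma 16

Lemma 15(b) gives $|s'-s|+\rho|z'-z|\le C\tau$. Since $\|\Psi\|$ is constant, $\mathrm D_z\Psi(w')^*\Psi(w')=0$. Stationarity of (1) with respect to $z'$ therefore reads
$$\begin{aligned}&\rho^2\sum_i\chi_i(s)\chi_i(s')\,e^{-|Z_ix'-Z_ix|^2/2}\,A_i(Z_ix'-Z_ix)\\&\qquad=\mathrm D_zV(w')^*\big[\tau(f-V(w'))-(V(w')-V(w))\big].\end{aligned}\tag{11}$$
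Here $A_i$ is the positive diagonal Jacobian of $Z_i\circ Z_m^{-1}$ at $z'$, and $m$ is the active index.

**(a)** Take the inner product of (11) with $z'-z$. Every term on the left is nonnegative, because the transitions are increasing in each coordinate. The term $i=m$ is at least $\frac14\rho^2|z'-z|^2$. On the right, the bracket is $O(\tau)$ and $\|\mathrm D_zV(w')\|\le\epsilon b(s')+CK\epsilon^3$. Since $K\rho^{-2}\le\Gamma^2$, the claim follows.

**(b)** Here $\chi_{m_k}\equiv1$ and $\beta_k\equiv0$ on the slab. By (a), $|z'-z|=O(\epsilon)$, so the left side of (11) is $\rho^2(1+O(\epsilon^2))(z'-z)$.

Block $k$ of the bracket is $\tau f_k+O(\tau\epsilon\sqrt q)$. It is multiplied by
$$\epsilon b_k(s')\operatorname{diag}(\cos2\pi z')=\epsilon b_k(s')\big(I+O(\epsilon^2)\big).$$
The other blocks contribute $O(\tau K\epsilon^3)$. Divide by $\rho^2$, and use $b_k\le C\rho$ and $\sqrt q/\rho\le\Gamma$.

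**(c)** We have $\|\mathrm D_zU\|\le C\rho$, and (a) gives $|z'-z|\le C\tau$. By Lemma 15(a) and $\tau\le\rho^2$,
$$U(w')-U(w)=(s'-s)\,\partial_sU(w')+O(\tau\rho).$$
Since $\|\partial_sU\|\ge1$, stationarity with respect to $s'$ gives
$$\frac{s'-s}\tau=\frac{\langle\partial_sU,f-U\rangle}{\|\partial_sU\|^2}+O(\rho),$$
with all functions evaluated at $w'$. By the hypothesis and Lemma 15(a),
$$\partial_sU=e_0+\sum_k\beta_k'[f_k]_k+\partial_s\Psi+O(\Theta+\rho),$$
$$f-U=(1-s')e_0+\sum_k(1-\beta_k)[f_k]_k+O(\Theta+\rho).$$
The vector $\partial_s\Psi$ is orthogonal to $e_0$ and to the blocks. It vanishes outside the transfer cells, and $\|\partial_s\Psi\|^2\le C\omega(s')\le C$. Therefore
$$\frac{s'-s}\tau=\frac{1-s'+\sum_k\beta_k'(1-\beta_k)|f_k|^2}{1+\sum_k\beta_k'^2|f_k|^2+\|\partial_s\Psi\|^2}+O(\Theta+\rho).$$
If $s'\le3/4$, the numerator is at least $1/4$ and the denominator is at most $C$. This gives $s'-s\ge c\tau$.

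For the first assertion, subtract $1-s'$ times the denominator from the numerator. A block with $\beta_k'=0$ contributes nothing. A block with $\beta_k'=1$ contributes $(s'-\beta_k)|f_k|^2$, and these terms sum to at most $\delta$ by (6) and (8). A block with $0<\beta_k'<1$ has $s'$ in its release cell and contributes $O(\omega(s'))$. The term $\|\partial_s\Psi\|^2$ is also $O(\omega(s'))$. ∎
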